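# Whittle Index Q-learning under Sufficient Exploration: An Exact Step-Size Condition and No Polynomial Rate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The QWI algorithm learns the Whittle indices of a discounted restless bandit, using a fast step size α(n) for the Q-values and a slow one β(n) for the indices. It has been claimed to converge whenever the usual two-timescale conditions hold and every state-action pair has positive lower visit frequency. We show that this claim is false as stated. For non-increasing α ≤ 1, we find the exact condition on β under which it holds for all discount factors and all indexable arms. The condition is met if β(n) = o(1/n), and it forces $\sum_{m<n}\beta(m)=o(\log n)$. As a consequence, no such step sizes guarantee both convergence and a polynomial rate. If β is non-increasing and at least b/n, then on every communicating arm and for generic initial values, some sufficiently exploring schedule makes the estimates unbounded with probability arbitrarily close to one.

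## 1. INTRODUCTION

In a Restless Multi-Armed Bandit Problem (RMABP), a controller activates M out of N Markovian projects at each step, and all projects evolve whether active or not. Whittle [2] attached an index to each state of a project and proposed to activate the projects with the largest indices.

When the model is unknown, the indices must be learned. Robledo, Borkar, Ayesta and Avrachenkov [1] introduced QWI, which couples Q-learning to a slower update of the index. Their Proposition 3.1 asserts almost sure convergence for all step sizes satisfying the standard two-timescale conditions. Its only requirement on the data is *sufficient exploration*: every state-action pair has positive lower frequency. Their experiments use a slow step size of order 1/(n log n). It is natural to ask whether a larger one would give a polynomial rate under the same assumption.

Existing analyses assume more. Ordinary Q-learning tolerates arbitrary gaps between visits [3]. The proof in the full-length version of [1], however, imposes additional regularity on the step sizes [4]. The average-reward analysis of Avrachenkov and Borkar [5] follows the asynchronous theory of [6], recently extended in [7], which is designed for step sizes such as 1/n and adds a further condition on the sampling. Larger step sizes [8] and polynomial rates [9, 10] have been obtained for two-timescale schemes under Markovian sampling. On the negative side, Antrobius and Zhang [11] show that differential temporal-difference learning can diverge without local clocks. We know of no necessary condition for the convergence of QWI under sufficient exploration.

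Our main contribution is a necessary and sufficient condition, for non-increasing α ≤ 1. It covers the step sizes used in [1], but excludes β(n) = b/n for every b > 0, as well as every slower power decay. We also prove lower bounds valid on every communicating arm. Together they show that polynomial rates are incompatible with the generality claimed in [1]. The bad sampling rules are specially constructed, and we make no claim of divergence for ε-greedy sampling with constant ε.

The failure has a simple cause. While a project stays active, its index estimate does not enter any Q-update, so the estimate keeps integrating an outdated error. Instability from outdated information is a classical theme of asynchronous computation [12]. Our proofs also borrow the contraction argument of [3, 12], the large-scale comparison of [13], and the standard Poisson-equation treatment of Markov noise.

## 2. RESTLESS MARKOVIAN BANDITS

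### 2.1 Problem formulation and relaxation

Whittle's relaxation treats each project, or arm, separately. An arm has a finite state space S, actions 0 (passive) and 1 (active), rewards r(s,a), transition probabilities p(j|s,a), and a discount factor γ ∈ (0,1). It is *communicating* if its state process is irreducible under random actions. Put H = 1/(1−γ). All norms are maximum norms.

With a subsidy λ for passivity, the optimal values solve

$$Q_\lambda(s,a)=r(s,a)+(1-a)\lambda+\gamma\sum_j p(j|s,a)V_\lambda(j),\qquad V_\lambda(s)=\max_aQ_\lambda(s,a).$$

Each $Q_\lambda(s,a)$ is a maximum of finitely many affine functions of λ with slopes in [0,H]. Comparison with the arm that has zero rewards gives

$$|V_\lambda(s)-H\lambda^+|\le H\|r\|,\qquad |Q_\lambda(s,a)-(1-a)\lambda-\gamma H\lambda^+|\le H\|r\|. \tag{1}$$

### 2.2 Whittle index

Fix a reference state x and let $\Delta(\lambda)=Q_\lambda(x,1)-Q_\lambda(x,0)$. This function is piecewise affine and H-Lipschitz. By (1), $|\Delta(\lambda)+\lambda|\le 2H\|r\|$, so it has a zero λ\*.

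The index is defined in [1] as the solution of Δ(λ) = 0. Accordingly, we call the arm *indexable* if this solution is unique for every x. The properties just listed then give a constant w > 0 with

$$w\le-\frac{\Delta(\lambda)}{\lambda-\lambda^*}\le H\qquad(\lambda\ne\lambda^*). \tag{2}$$

## 3. QWI ALGORITHM AND MAIN RESULTS

QWI runs a separate recursion for each x, so we drop x from the notation. The actions $A_n$ may be chosen by any non-anticipating rule. For a pair i = (s,a), write $I_n(i)=I\{(S_n,A_n)=i\}$ and $a_n(i)=\alpha(n)I_n(i)$. For n ≥ 1,

$$Q_{n+1}(i)=(1-a_n(i))Q_n(i)+a_n(i)\Big[r(i)+(1-a)\lambda_n+\gamma\max_{a'}Q_n(S_{n+1},a')\Big],$$

$$\lambda_{n+1}=\lambda_n+\beta(n)G_n,\qquad G_n=Q_n(x,1)-Q_n(x,0).$$

We assume throughout that α is non-increasing with values in (0,1], that β ≥ 0, and that

$$\sum\alpha(n)^2<\infty,\qquad \sum\beta(n)=\infty,\qquad \beta(n)=o(\alpha(n)).$$

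Such step sizes are called *admissible*. They satisfy all the conditions of [1, Proposition 3.1]. Sufficient exploration is the condition

$$\liminf_{n\to\infty}\frac1n\sum_{k<n}I_k(i)>0\quad\text{for every pair } i. \tag{E}$$

Let $t(n)=\sum_{k<n}\beta(k)$, and call t(n) − t(m) the *mass* of the interval [m,n). Let $B_k$ be the mass of the dyadic *block* $[2^k,2^{k+1})$, and put

$$T_q=\sum_{k\le q}B_k,\qquad h_q(\theta)=\sum_{k\le q}B_k\,I\{B_k>\theta\}.$$

The decisive condition is of Lindeberg type:

$$h_q(\theta)=o(T_q)\quad\text{as } q\to\infty,\ \text{ for every }\theta>0. \tag{L}$$

It holds if $B_k\to0$. Since $T_q\le\theta(q+1)+h_q(\theta)$ for every θ, it implies t(n) = o(log n).

**THEOREM 3.1.** *Let the step sizes be admissible.*

*(a) Suppose (L) holds. For every discount factor, indexable arm, sampling rule and initial values, almost surely on the event (E),*

$$|\lambda_n-\lambda^*|=O\big(e^{-w\,t(n)/5}\big).$$

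*(b) Suppose (L) fails. Then there are a discount factor, an indexable two-state arm with deterministic transitions, initial values, and a deterministic action sequence such that every pair has lower frequency at least 1/24, while $|\lambda_n-\lambda^*|>1$ infinitely often.*

The next result needs no special arm. A *schedule* is a deterministic labelling of times as *exploring* or *holding*. At exploring times the M < N active projects are drawn uniformly at random. At holding times the project under study is active. Put $\eta_0=(1-\gamma)^2/4000$.

**THEOREM 3.2.** *Let the step sizes be admissible, the arm communicating, and λ\* a zero of Δ. Fix all initial values except $Q_1(x,0)$. For all but countably many values of $Q_1(x,0)$, and every ε > 0, the following hold.*

*(a) If $\limsup t(n)/\log n<\eta_0/5$, there is a schedule with finitely many holding times under which (E) holds almost surely and, with probability at least 1−ε,*

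$$|\lambda_n-\lambda^*|\ge e^{-t(n)/\eta_0}\quad\text{for all large } n.$$

*(b) If β is non-increasing and β(n) ≥ b/n for large n, where b > 0, there is a schedule under which every pair almost surely has lower frequency at least $c\,e^{-42/b}$ and, with probability at least 1−ε,*

$$\limsup\lambda_n=+\infty,\qquad\liminf\lambda_n=-\infty.$$

*Here c > 0 depends only on the arm, γ and M/N.*

**COROLLARY 3.3.** *Suppose that admissible step sizes make QWI converge under (E) for all discount factors, indexable arms and initial values. Then on every communicating indexable arm, for initial values as in Theorem 3.2, some schedule satisfying (E) gives $|\lambda_n-\lambda^*|\ge n^{-o(1)}$ with probability at least 1−ε.*

Indeed, Theorem 3.1(b) forces (L), hence t(n) = o(log n), and Theorem 3.2(a) applies.

A known lower bound δ on the frequencies restores a polynomial rate, but only a weak one. Call a rule *δ-exploring* if all lower frequencies are almost surely at least δ.

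**COROLLARY 3.4.** *Fix γ, M/N and a communicating indexable arm. Consider admissible step sizes with β(n) = b/n, and initial values as in Theorem 3.2. There are constants c, C > 0 such that, for all small δ:*

1. *If b ≤ c/log(1/δ), every δ-exploring rule gives error $O(n^{-cb})$ almost surely.*
2. *If b ≤ C/log(1/δ), some δ-exploring rule gives error eventually at least $n^{-Cb}$, with probability at least 1−ε.*
3. *If b ≥ C/log(1/δ), some δ-exploring rule makes $\lambda_n$ unbounded, with probability at least 1−ε.*

*Thus the best exponent that these step sizes can guarantee is of order 1/log(1/δ).*

## 4. PROOFS

### 4.1 Tracking estimates

An interval is a *sweep* if $\sum a_k(i)\ge1$ over it for every pair i under consideration. Put $\rho=\gamma+(1-\gamma)/e<1$.

**LEMMA 4.1.** *Suppose that vectors $d_k$ and a constant c ≥ 0 satisfy, for m ≤ k < n,*

$$|d_{k+1}(i)|\le(1-a_k(i))|d_k(i)|+a_k(i)(\gamma\|d_k\|+c).$$

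*If [m,n) contains J ≥ 0 disjoint sweeps, then $\|d_n\|\le\rho^J\|d_m\|+Hc$.*

*Proof.* The vectors $f_k(i)=(|d_k(i)|-Hc)^+$ satisfy the same inequality with c = 0, so $\|f_k\|$ is non-increasing. Over a sweep starting at k, we have $\Pi=\prod_l(1-a_l(i))\le1/e$. Coordinate i therefore ends at most at $(\Pi+(1-\Pi)\gamma)\|f_k\|\le\rho\|f_k\|$. ∎

For each m, define a noise process by $W^m_m=0$ and

$$W^m_{k+1}(i)=(1-a_k(i))W^m_k(i)+a_k(i)\,\gamma\Big[V_{\lambda_m}(S_{k+1})-\sum_jp(j|i)V_{\lambda_m}(j)\Big].$$

Let $\omega_m=\sup_{k\ge m}\|W_k^m\|$ and $C_0=2|S|H\|r\|$.

**LEMMA 4.2.** *We always have $\omega_m\le C_0$. Moreover, $P(\omega_m>C_0m^{-1/5})$ is bounded by a summable sequence that does not depend on the sampling rule.*

*Proof.* The first claim follows from (1). For the second, fix a pair i and a state j. Write $a_k=a_k(i)$, $X_k=a_k(I\{S_{k+1}=j\}-p(j|i))$ and $\zeta=m^{-1/5}$.

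Take $\mu=8\zeta/\alpha(m)$. Since $a_k\le\alpha(m)$ for k ≥ m, Hoeffding's lemma shows that $\exp\big(\mu\sum_{k=m}^{n-1}(\pm X_k-\zeta a_k)\big)$ is a supermartingale. By the maximal inequality,

$$\Big|\sum_{k=m}^{n-1}X_k\Big|\le m^{-1/5}\Big(1+\sum_{k=m}^{n-1}a_k\Big)\quad\text{for all } n, \tag{3}$$

except with probability $2\exp(-8m^{-2/5}/\alpha(m))$. Monotonicity and square summability give $\alpha(m)=O(m^{-1/2})$, so these probabilities are summable.

Suppose (3) holds for all i, j and all starting times at least m. The weights $\Pi_k=\prod_{k<l<n}(1-a_l)$ are non-decreasing in k. Write $\Pi_k=\sum_{l=m}^kc_l$ with $c_l\ge0$ and $\sum c_l=1$. Then

$$\Big|\sum_{k=m}^{n-1}\Pi_kX_k\Big|\le\sum_lc_l\,\zeta\Big(1+\sum_{k=l}^{n-1}a_k\Big)=\zeta\Big(1+\sum_k\Pi_ka_k\Big)\le2\zeta.$$

Multiplying by $\gamma(V_{\lambda_m}(j)-H\lambda_m^+)$ and summing over j gives $|W^m_n(i)|\le C_0\zeta$. The exceptional probability is at most a constant times the tail from m of a series with terms $\exp(-c\,l^{1/10})$, and these tails are summable. ∎

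Write $u_n=\lambda_n-\lambda^*$ and $D_n=\|Q_n-Q_{\lambda_n}\|$.

**LEMMA 4.3.** *Let [m,n) have mass τ ≤ 1/(4H) and contain J disjoint sweeps. Put $Y=|\Delta(\lambda_m)|+2D_m+2H\omega_m$. Then*

$$\max_{m\le k\le n}|\lambda_k-\lambda_m|\le2\tau Y, \tag{4}$$

$$|\lambda_n-\lambda_m-\tau\Delta(\lambda_m)|\le2\tau(D_m+H\omega_m+2H\tau Y), \tag{5}$$

$$D_n\le\rho^JD_m+H\omega_m+4H\tau Y. \tag{6}$$

*If the arm is active throughout an interval [m,n) of any mass, then*

$$\|Q_k-Q_{\lambda_m}\|\le D_m+H\omega_m\qquad(m\le k\le n). \tag{7}$$

*Proof.* Let ℓ be the left side of (4). The vectors $d_k=Q_k-Q_{\lambda_m}-W^m_k$ satisfy Lemma 4.1 with $c=\ell+\gamma\omega_m$. Hence

$$\|Q_k-Q_{\lambda_m}\|\le D_m+H\ell+H\omega_m,$$

and at k = n the term $D_m$ can be replaced by $\rho^JD_m$. In particular, $|G_k-\Delta(\lambda_m)|\le2(D_m+H\ell+H\omega_m)$.

It follows that $\ell\le\tau(Y+2H\ell)$, which gives (4) and then (5). Adding $\|Q_{\lambda_n}-Q_{\lambda_m}\|\le H\ell$ gives (6). If the arm is always active, $\lambda_k$ does not enter the Q-update, so we may take $c=\gamma\omega_m$. This gives (7). ∎

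Given η > 0 and a time $n_0$ after which β ≤ η, let $n_{j+1}$ be the first time with $t(n_{j+1})-t(n_j)\ge\eta$. The *segments* $[n_j,n_{j+1})$ have masses in [η,2η], and their lengths tend to infinity.

### 4.2 Proof of Theorem 3.1(a)

**One segment.** Let [m,n) be a segment, with η ≤ 1/(8H). By (2), (5) and (6),

$$|u_n|\le(1-w\tau+4H^2\tau^2)|u_m|+4\tau D_m+\omega_m,$$

$$D_n\le4H^2\tau|u_m|+(\rho^J+8H\tau)D_m+3H\omega_m.$$

Put $\kappa=w/(16H^2)$ and $Z_n=|u_n|+\kappa D_n$. Then

$$Z_n\le\big(1-\tfrac34w\tau+4H^2\tau^2\big)|u_m|+\big(\rho^J+8H\tau+4\tau/\kappa\big)\kappa D_m+2\omega_m.$$

Fix η small enough, depending only on w and γ, and put c = wη/2 ≤ 1/2. We obtain

$$Z_n\le\begin{cases}(1-c)Z_m+2\omega_m&\text{if the segment is a sweep},\\ 2Z_m+2\omega_m&\text{always.}\end{cases} \tag{8}$$

**Most segments are sweeps.** On (E) there is δ > 0 such that every pair has at least δn visits before each large time n. Choose $K=2^L\ge2/\delta$. For large m and n ≥ Km, each pair has at least δn − m ≥ δn/2 visits in [m,n). Since α is non-increasing, summation by parts gives

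$$\sum_{m\le k<n}a_k(i)\ge\frac\delta2\sum_{Km\le k<n}\alpha(k).$$

Call j *bad* if $t(Kn_j)-t(n_j)>\eta/2$. If j is not bad, then $[Kn_j,n_{j+1})$ has mass at least η/2. As β = o(α), segment j is then a sweep, provided j is large.

Put θ = η/(2L+2), and call block k *heavy* if $B_k>\theta$. If j is bad and $n_j$ lies in block k, one of the blocks k,…,k+L is heavy. A heavy block k contains at most $1+B_k/\eta$ of the points $n_j$, and any other block contains at most one. So the number of bad j with $n_j<2^{q+1}$ is $O(h_{q+L}(\theta))$.

Now $T_{q+L}\le T_{q-1}+(L+1)\theta+h_{q+L}(\theta)$, so (L) gives $h_{q+L}(\theta)=o(T_{q-1})$. If $n_j$ lies in block q, then $T_{q-1}\le t(n_j)=O(j)$. Hence only o(j) of the first j segments fail to be sweeps.

**Conclusion.** We have $j\eta\le t(n_j)=o(\log n_j)$. Lemma 4.2 and the Borel–Cantelli lemma therefore give $\omega_{n_j}=O(e^{-j})$ almost surely. Iterating (8),

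$$Z_{n_j}\le4^{o(j)}\Big[(1-c)^jZ_{n_0}+2\sum_{l<j}(1-c)^{j-1-l}\omega_{n_l}\Big]\le e^{-cj+o(j)}.$$

By (4), the same bound holds for $|u_n|$ inside segment j. There $t(n)\le2\eta j+O(1)$, and c/(2η) = w/4 > w/5. ∎

### 4.3 Proof of Theorem 3.1(b)

Choose θ, μ > 0 such that $h_q(\theta)\ge\mu T_q$ for infinitely many q. Put η = θ/12 and g = H − 1. Take γ so close to 1 that

$$\Gamma:=\frac{e^{g\eta}-1}{2g}-2\ \ge\ e^{4\theta/\mu}.$$

Put $\Lambda=e^{4H\eta}$ and $R=8H\Lambda^2$.

**The arm.** There are two states, x and z. Both actions at x lead to z. At z, the passive action stays at z and the active action leads to x. All rewards are zero except r(z,1) = −R.

At x we have Δ(λ) = −λ, so λ\* = 0. At z the corresponding difference is $-R+\gamma\lambda^+-\lambda-\gamma(1-\gamma)V_\lambda(z)$, which is strictly decreasing. The arm is therefore indexable.

Start at x with $\lambda_1=1$, $Q_1(z,1)=-R$, and all other Q-values zero. Keep the arm active until a large odd time $n_0$. This changes none of the iterates.

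From $n_0$ on, repeat the cycle (x,a), (z,0), (z,1). In an *exploring* segment, a alternates between 0 and 1. In a *holding* segment, a = 1. The labels are chosen below.

**The linear recursion.** For now, replace $\max_{a'}Q(z,a')$ by Q(z,0). Then λ, Q(z,0), Q(x,0) and Q(x,1) obey a linear recursion. For fixed λ, the equilibria of these three Q-values are Hλ, Hλ and gλ. The quantity

$$\Phi=\max\{|\lambda|,\ |Q(z,0)|/H,\ |Q(x,0)|/H,\ |Q(x,1)|/H\}$$

grows by a factor at most 1 + 2Hβ(k) at step k, and hence by at most Λ within a segment.

We claim that over a segment [m,n) of mass τ, as m → ∞ and uniformly in the values at time m,

$$\lambda_n=e^{-\tau}\lambda_m+o(\Phi_m)\qquad\text{(exploring)}, \tag{9}$$

$$\lambda_n=\lambda_m+\frac{e^{g\tau}-1}{g}\big(g\lambda_m-Q_m(x,0)\big)+o(\Phi_m)\qquad\text{(holding)}. \tag{10}$$

We also claim that those of the three Q-values that are updated end within $o(\Phi_m)$ of their equilibria at $\lambda_n$.

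To prove this, normalize $\Phi_m=1$ and fix a small σ > 0. Each updated pair is visited at least once in any six consecutive steps. By monotonicity, its gains over a subinterval sum to at least $(\sum\alpha(k)-5)/6$. As β = o(α), a subinterval with mass in [σ,2σ] contains J disjoint sweeps of the updated pairs, where J → ∞. On such a subinterval λ varies by O(σ).

In a holding segment, the updated coordinates do not depend on Q(x,0). In both cases, then, Lemma 4.1 applies to the updated coordinates. It puts them within $O(\rho^J+\sigma)$ of their equilibria at $\lambda_k$ whenever t(k) ≥ t(m) + σ. Letting m → ∞ and then σ → 0, we get

$$\lambda_{k+1}=\lambda_k+\beta(k)\big(F(\lambda_k)+e_k\big),\qquad\sum_{m\le k<n}\beta(k)|e_k|\to0.$$

Here F(λ) = −λ when exploring and $F(\lambda)=g\lambda-Q_m(x,0)$ when holding. This is an Euler scheme with vanishing steps, and Gronwall's inequality gives (9) and (10).

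Take $n_0$ large, and suppose $\Phi_m\le2|\lambda_m|$, as is true at $m=n_0$. By (9), an exploring segment gives

$$e^{-3\eta}|\lambda_m|\le|\lambda_n|\le|\lambda_m|,\qquad|g\lambda_n-Q_n(x,0)|\ge|\lambda_n|/2.$$

By (10), a holding segment that immediately follows an exploring one gives $|\lambda_n|\ge\Gamma|\lambda_m|$. In both cases $\Phi_n\le2|\lambda_n|$, so the hypothesis propagates.

**The labels.** Consider a block k that starts after $n_0$ and has $B_k>\theta$. It contains at least $(B_k-4\eta)/(2\eta)\ge B_k/(3\eta)\ge4$ complete segments. Number them 1, 2, …, and form two families: the even-numbered ones, and the odd-numbered ones other than the first. Each family contains at least a quarter of these segments, hence at least $B_k/\theta$ of them.

Call the members of the family with smaller total length *candidates*. A segment is holding if it is a candidate and |λ| ≤ 1 at its start. All other segments are exploring. Every holding segment then follows an exploring one.

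Exploring segments fill at least half of every late block, and so at least n/4 − O(1) of the first n times. Their lengths tend to infinity. Every pair therefore has lower frequency at least 1/24.

By induction, |λ| ≤ 2Λ at the start of each segment, so Φ ≤ 4Λ² at all times. Consequently $Q_k(z,1)\le-R+4H\Lambda^2\le Q_k(z,0)$ for all k. The linear recursion is thus exactly QWI.

Finally, suppose $|\lambda_n|\le1$ for all large n. Then all late candidates are holding segments. At the last segment endpoint not exceeding $2^{q+1}$,

$$\log|\lambda|\ge\frac{h_q(\theta)}{\theta}\log\Gamma-3T_q-O(1).$$

For infinitely many q the right side is at least $T_q-O(1)$, which tends to infinity. This is a contradiction. ∎

To obtain an RMABP with N = 2 and M = 1, add a one-state project that receives the opposite action. It is indexable and satisfies (E).

### 4.4 Proof of Theorem 3.2

Use segments with $\eta=\eta_0$, and fix J with $2H\rho^J\le0.012$. Let $R\ge\max(2,80HC_0)$ be a large constant, depending on the arm and the initial values.

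**Initial holding period.** Hold until a time $n_0$. During this period $\|Q_k\|\le\max(\|Q_1\|,H\|r\|)$.

Compare two runs on the same trajectory, with initial values y < y′ of $Q_1(x,0)$. By induction, their active Q-values differ by amounts in [0, γ(y′−y)]. Their estimates therefore satisfy

$$\lambda_n-\lambda_n'\ge(1-\gamma)(y'-y)\,t(n)\to\infty.$$

So for any bound U and finitely many distinct values y, the events $\{|u_n|\le U\}$ are disjoint for large n. For integers U, k ≥ 1, at most k values y can then have $\liminf_nP(|u_n|\le U)\ge1/k$. Discard this countable set of values.

For every other y there are arbitrarily large $n_0$ with $|u_{n_0}|\ge R$ with probability at least 1 − ε/3. On this event, (1) gives $D_{n_0}\le2H|u_{n_0}|$, provided R is large.

**Exploring segments contain sweeps.** At exploring times, the pairs follow an irreducible chain with stationary law π > 0. Let v(k) be non-increasing, square-summable weights, and let [m,n) be an interval of exploring times. The Poisson equation of the chain and summation by parts express

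$$\sum_{m\le k<n}v(k)\big(I_k(i)-\pi(i)\big) \tag{11}$$

as O(v(m)) plus an increment of a martingale with steps O(v(k)). By Doob's inequality, the supremum of the absolute value of (11) over such intervals after $n_0$ tends to zero in probability, uniformly in the schedule. For a fixed schedule, (11) tends to zero almost surely as m → ∞, uniformly in n.

Take v = α, and recall that β = o(α). For large $n_0$, with probability at least 1 − ε/3, every exploring segment contains J disjoint sweeps.

On this event, suppose that an exploring segment [m,n) starts with

$$D_m\le2H|u_m|,\qquad H\omega_m\le|u_m|/40. \tag{12}$$

Then $Y\le6H|u_m|$, and (4) and (6) give

$$|u_k-u_m|\le|u_m|/2\quad(m\le k\le n),\qquad D_n\le|u_m|/20\le|u_n|/10. \tag{13}$$

**Part (a).** Explore at all times from $n_0$ on, so that (E) holds almost surely. For large $n_0$, Lemma 4.2 gives $\omega_m\le C_0m^{-1/5}$ for all $m\ge n_0$, with probability at least 1 − ε/3.

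Also $j\le t(n_j)/\eta\le\frac15\log n_j$, so $H\omega_{n_j}\le2^{-j}R/40$. By induction, (12) holds at every $n_j$ and $|u_{n_j}|\ge2^{-j}R$. For n in segment j, (13) then gives $|u_n|\ge2^{-j-1}R\ge e^{-t(n)/\eta}$.

**Part (b).** From $n_0$ on, repeat *rounds* consisting of one exploring segment followed by $L=\lceil10/\eta\rceil$ holding segments. Suppose a round starts with |u| ≥ R and D ≤ 2H|u|. Since $\omega\le C_0$, condition (12) holds. By (13), the holding period [m,n) of the round starts with $|u_m|\ge R/2$ and $D_m\le|u_m|/10$.

By (7), $\|Q_k-Q_{\lambda_m}\|\le|u_m|/8$ throughout this period. For large R,

$$|\Delta(\lambda_m)+u_m|\le2H\|r\|+|\lambda^*|\le|u_m|/4.$$

Hence $-G_k/u_m\ge1/2$ for m ≤ k < n. The period has mass at least 10, so $u_n/u_m\le-4$. Moreover,

$$D_n\le|u_m|/8+H|u_n-u_m|\le2H|u_n|.$$

Each round thus reverses the sign of u, at least doubles |u|, and restores the starting conditions. This proves the divergence.

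It remains to bound the frequencies. Let $m_l$ be the start of round l. A round has mass at most 21. For large l, monotonicity of β and the bound β(n) ≥ b/n give

$$m_l-m_{l-1}\le21/\beta(m_l),\qquad m_{l+1}\le e^{21/b}m_l.$$

Apply (11) with v = β. Almost surely, for large l, pair i is visited in round l at least

$$\frac{\pi(i)\eta}{2\beta(m_l)}\ge\frac{\pi(i)\eta}{42}(m_l-m_{l-1})$$

times. For $m_{l+1}\le n<m_{l+2}$, its total count is therefore at least $\pi(i)\eta\,m_l/42-O(1)$, while $n\le e^{42/b}m_l$. This gives the stated bound with $c=\eta_0\min_i\pi(i)/42$. ∎

The same count applies to every other communicating project, since all projects are treated alike at exploring times.

### 4.5 Proof of Corollary 3.4

For the first item, repeat Section 4.2 with K = ⌈4/δ⌉. Since $t(Kn_j)-t(n_j)\to b\log K$, only finitely many segments are bad when b log K < η/2. If also b ≤ η/5, then $\omega_{n_j}=O(e^{-j})$. The error is then $O(n^{-wb/5})$.

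For small δ, the second item is Theorem 3.2(a), whose schedule has frequencies π(i) ≥ δ. The third is Theorem 3.2(b), because its frequency bound is at least δ when b ≥ 84/log(1/δ) and δ is small. ∎

## 5. THE RESTART PROBLEM

The benchmark of [1] has states 0,…,4 and γ = 0.8. The active action earns nothing and resets the state to 0. The passive action earns $0.9^{s+1}$ and leads to $s^+=\min(s+1,4)$ with probability 0.9, and to 0 otherwise. This arm is communicating.

It is also indexable in our sense. Let P(s) be the expected discounted passive time from s under a stationary policy. Looking at a state that minimizes P shows that P(s) ≥ γP(0), so P(0) − P(s) ≤ 1. Since

$$\Delta(\lambda)=-r(x,0)-\lambda+0.9\gamma\big(V_\lambda(0)-V_\lambda(x^+)\big),$$

every slope of Δ is at most −(1 − 0.9γ) < 0.

**The step sizes of [1].** These are admissible, with $B_k\to0$ and t(n) of order log log n. Theorem 3.1(a) confirms convergence under (E), with error at most a negative power of log n. Theorem 3.2(a) gives a lower bound of the same form.

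**Larger step sizes.** The pair $\alpha(n)=n^{-0.6}$, $\beta(n)=n^{-0.8}$ satisfies every step-size hypothesis of [1, Proposition 3.1]. Yet Theorem 3.2(b) makes the estimates unbounded on this benchmark.

Requiring the frequencies to converge does not help here. The rounds have length o(n), and the segments within a round have asymptotically equal lengths. By (11) with v = β, the frequency of pair i converges almost surely to $(\pi(i)+L\,I\{i=(0,1)\})/(L+1)>0$.

**Local clocks.** Indexing α by the number of visits to the current pair does not help either. The gains only increase and stay at most 1, so the proofs of Theorems 3.1(b) and 3.2(b) are unchanged.

**The data are sufficient.** Under (E), the empirical transition probabilities have error $O(\sqrt{\log\log n/n})$ almost surely. By (1), the resulting estimate of Δ has error of the same order, uniformly in λ. By (2), so does any zero of that estimate. On every indexable arm, the barrier in Corollary 3.3 therefore comes from the QWI recursion and not from a lack of information.

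## 6. CONCLUSIONS

Among admissible step sizes, (L) is exactly the condition under which sufficient exploration makes QWI converge for all discount factors and indexable arms. The slow step size of [1] can be raised to any o(1/n) sequence that is also o(α(n)), but no admissible choice keeps this guarantee and adds a polynomial rate. Such a rate requires stronger assumptions on the sampling or a different algorithm. We have not characterized non-monotone α, nor the exact condition when the discount factor is fixed in advance.
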